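# Error bounds and spectra of elliptic eigenvalue complementarity problems on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric linear eigenvalue complementarity problem on the cone of nonnegative functions in $L^2(\Omega)$. Here $\Omega$ is a bounded domain with $C^\infty$ boundary, and the operator is the inverse of a Dirichlet Schrödinger operator with smooth potential. For every $\tau>0$, we prove that the natural residual provides a Lipschitzian error bound with constant $\delta$ for all parameters in a compact subinterval of $(0,\infty)$, except for those in $O(\delta^{-\tau})$ intervals of length $\delta$. Hence, the positive complementary eigenvalues form a set of Hausdorff dimension zero. For a general symmetric operator of finite rank, they can fill an interval. As an application, the Fučík spectrum of the Dirichlet Laplacian on every bounded smooth domain has Hausdorff dimension one. In particular, it contains no open set.

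*2020 Mathematics Subject Classification.* 90C33, 35P30, 47J10, 14P10.

*Key words and phrases.* Eigenvalue complementarity problem, error bound, Fučík spectrum, Sard's theorem, piecewise polynomial approximation.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain. We consider the *Eigenvalue Complementarity Problem* (EiCP)

$$\text{Find } w\in L^2(\Omega)\setminus\{0\},\ \lambda>0\ \text{ such that}\quad w\ge0,\quad M(\lambda)w\ge0,\quad\langle w,M(\lambda)w\rangle=0,$$

where $M(\lambda):=\lambda B-A$ with bounded symmetric operators $A$ and $B$, and $B$ is positive definite. Its solutions are the nonzero zeros of the natural residual

$$F_\lambda(w):=\min\{w,M(\lambda)w\}.$$

For matrices, the problem has finitely many complementary eigenvalues [18, 20]. Fischer, Jelitte and Schönefeld [11] used this finiteness to reduce it locally to an ostensibly affine complementarity problem, and they obtained a local Lipschitzian error bound at every eigenvector. Related gradient inequalities are given in [6].

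Finiteness rests on the finite number of possible supports, and this argument is lost in $L^2(\Omega)$. Indeed, Example 3.10 below has an interval of eigenvalues, although $B=I$ and $A$ has finite rank. We ask what remains true for the elliptic operators

$$A:=(-\Delta-q)^{-1},\qquad Bw:=bw. \tag{1.1}$$

Here $n\ge2$, the boundary $\partial\Omega$ and the functions $q$ and $b>0$ are smooth, and $-\Delta-q$ carries Dirichlet conditions and is invertible.

Our main result (Corollary 3.9) concerns the error bound

$$\delta\|w\|_2\le\|F_\lambda(w)\|_2\quad\text{for all }w\in L^2(\Omega), \tag{1.2}$$

which in particular says that $\lambda$ is not an eigenvalue. For every $\tau>0$ and every compact interval in $(0,\infty)$, the values of $\lambda$ in that interval for which (1.2) fails can be covered by $O(\delta^{-\tau})$ intervals of length $\delta$. Thus the positive eigenvalues form a set of Hausdorff dimension zero.

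This also answers a question on jumping nonlinearities. Write $u_\pm:=\max\{\pm u,0\}$. The *Fučík spectrum* $\Sigma$, introduced in [7, 12], is the set of pairs $(\alpha,\beta)\in\mathbb R^2$ for which

$$-\Delta u=\alpha u_+-\beta u_-\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.3}$$

has a nonzero solution. For matrices, its relation to complementary eigenvalues is discussed in [15]. Various curves in $\Sigma$ have been constructed, see [10, 19]. Whether $\Sigma$ can have interior points is known as the *open set problem*. Dancer [8] excluded this for generic domains, and we know of no earlier answer for an arbitrary smooth domain. Theorem 3.11 shows that, on every bounded domain with $C^\infty$ boundary, $\Sigma$ has Hausdorff dimension one.

The eigenvalues are critical values of a Rayleigh quotient. For sufficiently smooth functionals, one reduces to finitely many variables and applies Sard's theorem [13]. The term $\int u_+^2$ does not have the required smoothness. We therefore follow Yomdin's idea [23, 24] that fast semialgebraic approximation can replace smoothness in Sard's theorem. The work lies in constructing such approximations without any information on the shape of the set $\{u>0\}$.

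Section 2 develops a class of functions with fast piecewise polynomial approximations and shows that it is closed under integration. Section 3 shows that each individual solution belongs to this class, and then uses a Newton-type iteration to control the dependence on parameters.

## 2. Tame families of functions

The first subsection introduces the class and its elementary properties. The second treats integrals that depend on parameters.

### 2.1. Preliminaries

**Definition 2.1.** A function on $\mathbb R^p$ is a *$(D,s)$-spline* if there are at most $s$ polynomials of degree at most $D$, called *tests*, such that the function agrees with a polynomial of degree at most $D$ on each *class*. A class is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every test. Splines need not be continuous.

We use the following decomposition theorem [3, 5].

> **(D)** Given $s\ge1$ polynomials of degree at most $D$, the space $\mathbb R^p$ can be partitioned into at most $Cs^c$ cells on which all of them have constant sign. Each cell is defined by a Boolean combination of at most $C$ polynomial inequalities of degree at most $C$. Here $C$ depends only on $p$ and $D$, and $c$ depends only on $p$.

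In particular, there are at most $Cs^c$ classes. Sums and products of splines are splines, with the union of the tests, and linear combinations do not raise the degree.

Suppose that $g$ is a spline with $s'$ tests and that the splines $f_1,\dots,f_k$ have $s$ tests altogether. Then $g(f_1,\dots,f_k)$ is a spline with at most $s+Cs^cs'$ tests. To see this, substitute the polynomials of each class of the $f_i$ into the tests of $g$.

We now consider families of functions on a fixed compact box $X\subset\mathbb R^p$. They depend on a small number $\varepsilon>0$ and possibly on further parameters. *All estimates are required for sufficiently small $\varepsilon$, uniformly in the further parameters.* Constants and degrees never depend on $\varepsilon$.

**Definition 2.2.** A family $f$ is *moderate* if $\sup|f|+\operatorname{Lip}f\le\varepsilon^{-M}$ for some $M$. For $N>0$, let $\kappa_N(f)$ be the infimum of all $\kappa>0$ with the following property: for some $D$, the function $f$ is uniformly within $\varepsilon^N$ of a $(D,\varepsilon^{-\kappa})$-spline. A moderate family is *tame* if $\kappa_N(f)=0$ for every $N$.

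If $|f-g|=O(\varepsilon^{N+1})$, then $\kappa_N(f)\le\kappa_{N+1}(g)$. Hence, a moderate family is tame if tame families approximate it to every power of $\varepsilon$.

**Lemma 2.3.** *The following statements are valid:*

a) *If $f$ is bounded in $C^k(X)$, then $\kappa_N(f)\le N/k$. In particular, smooth functions are tame.*

b) *If $\phi$ is a power function or the logarithm, then $t\mapsto\phi(\max\{t,\varepsilon^M\})$ is tame on every compact interval.*

c) *If $|f|,|g|\le\varepsilon^{-M}$, then $\kappa_N(fg)\le\max\{\kappa_{N+M+1}(f),\kappa_{N+M+1}(g)\}$. A sum of at most $\varepsilon^{-\tau}$ members of a family $f$ satisfies $\kappa_N\le\tau+\kappa_{N+\tau}(f)$.*

d) *Finite sums, products, maxima and compositions of tame families are tame.*

*Proof.* For a), use Taylor polynomials on a grid whose mesh is a small multiple of $\varepsilon^{N/k}$. The tests describe the grid hyperplanes.

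For b), divide the range $t\ge\varepsilon^M$ into $O(\log(1/\varepsilon))$ dyadic intervals. After rescaling such an interval to $[1,2]$, we obtain a fixed smooth function, up to an additive constant and a factor bounded by a power of $1/\varepsilon$. Now apply a).

Statements c) and d) follow from the operations on splines described above. In a composition, first project the inner approximation onto the box of the outer function, and then use the Lipschitz bound of the outer function. □

### 2.2. Integration

To integrate a spline, we have to locate the zeros of its tests. The next proof uses the classical splitting of a polynomial after a Tschirnhaus transformation, see [17] for instance. We write $\|P\|$ for the largest modulus of a coefficient of $P$.

**Lemma 2.4.** *Let $D$, $N$ and $\tau>0$ be given. There are splines $\xi_1,\dots,\xi_{D+1}$ of the coefficients of a real univariate polynomial $P$ of degree at most $D$, with bounded degree and at most $\varepsilon^{-\tau}$ tests, such that the following holds. If $\varepsilon^N\le\|P\|\le\varepsilon^{-N}$, then every zero of $P$ in $[0,1]$ is within $\varepsilon^N$ of some $\xi_i(P)$.*

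*Proof.* We first consider monic complex polynomials of degree $D$ with $\|P\|\le\varepsilon^{-N}$, and we locate all their complex zeros by $D$ complex-valued splines. We use induction on $D$, for all $N$ and $\tau$ simultaneously. The case $D=1$ is trivial.

A translation, which is polynomial in the coefficients, gives

$$P(t)=t^D+c_2t^{D-2}+\dots+c_D.$$

Put $r:=\max_j|c_j|^{1/j}$. All zeros have modulus at most $2r$, so we can return $0$ if $2r\le\varepsilon^N$. Otherwise, $O(\log(1/\varepsilon))$ tests determine a power of two, $\varrho$, with $\varrho/2<r\le\varrho$. The polynomial $\varrho^{-D}P(\varrho t)$ lies in the fixed compact set on which $c_1=0$ and $1/2\le r\le1$.

The zeros of a polynomial in this set sum to zero and do not all vanish. Therefore, it has two coprime monic factors of lower degree. By the implicit function theorem, finitely many boxes cover the set such that, on each box, there is a factorization whose coefficients are smooth functions of $c$.

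By Lemma 2.3 a), we can replace these coefficients by splines with error $\varepsilon^{N'}$ and at most $\varepsilon^{-\tau'}$ tests. This moves the zeros by $O(\varepsilon^{N'/D})$. Apply the induction hypothesis to the two factors and undo the scaling and the translation. Since $\varrho$ is bounded by a power of $1/\varepsilon$, a large $N'$ and a small $\tau'$ complete the induction.

Now let $P$ be as in the lemma, and put $\widetilde P:=P+\varepsilon^{N'}t^{D+1}$. Suppose that a zero $t_0\in[0,1]$ of $P$ has distance $\ell>0$ from the zeros of $\widetilde P$. Factorizing $\widetilde P$ gives

$$\varepsilon^N\le\max_{t\in\mathbb C,\,|t|\le1}|\widetilde P(t)|\le|\widetilde P(t_0)|(1+2/\ell)^{D+1}\le\varepsilon^{N'}(1+2/\ell)^{D+1}.$$

Thus $\ell\le\varepsilon^{N+1}$ if $N'$ is large. Apply the first part to $\varepsilon^{-N'}\widetilde P$ and take real parts. □

**Theorem 2.5.** *Let $f$ be moderate on $X\times[0,1]$, and put $g(a):=\int_0^1f(a,t)\,dt$. Then*

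$$\kappa_N(g)\le c\,\kappa_{N+1}(f),$$

*where $c$ depends only on $p$. In particular, integrals of tame families are tame.*

*Proof.* Let $\tilde f$ be a $(D,s)$-spline within $\varepsilon^{N+1}$ of $f$, with $s\le\varepsilon^{-\kappa}$. By composing both functions with the projection onto $X$, we may assume that the approximation holds for all $a\in\mathbb R^p$. This changes $s$ by a constant factor. Discard identically vanishing tests, and normalize the others to have norm one.

Let $M$ be as in Definition 2.2, put $\eta:=\varepsilon^{N+M+1}$, and define

$$\omega(t):=\big(t^{D+1},t^{(D+1)^2},\dots,t^{(D+1)^p}\big),\qquad h(a,t):=\tilde f(a+\eta\omega(t),t).$$

Then $h-f=O(\varepsilon^{N+1})$. A test $P$ of $\tilde f$ gives the test $P_a(t):=P(a+\eta\omega(t),t)$ of $h$. Distinct monomials in the Taylor expansion of $P$ at $(a,0)$ produce distinct powers of $t$. Consequently,

$$C^{-1}\eta^D\le\|P_a\|\le C\quad\text{for all }a\in X.$$

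Let $\tau>0$, and put $\zeta:=\varepsilon^{N'}$ with $N'$ large. Lemma 2.4 provides $O(s)$ splines $\xi_i(a)$, each with at most $\varepsilon^{-\tau}$ tests, such that every zero in $[0,1]$ of every $P_a$ is within $\zeta$ of one of them. Project the $\xi_i$ onto $[0,1]$, and add the constants $0$ and $1$ to the list.

Suppose that $\xi<\xi'$ are consecutive values in this list with $\xi'-\xi>2\zeta$. Then no $P_a$ vanishes on $(\xi+\zeta,\xi'-\zeta)$. On that interval, $h(a,\cdot)$ is the polynomial selected by the signs of the tests at the midpoint. Let $\tilde g(a)$ be the sum of the integrals of $h(a,\cdot)$ over all these intervals. The omitted set has length $O(s\zeta)$, so $\tilde g-g=O(\varepsilon^{N+1})$ for large $N'$.

On each class of their joint tests, the $\xi_i$ are polynomials. For each such class, add the $O(s^3)$ tests

$$\xi_i-\xi_j,\qquad\xi_i-\xi_j-2\zeta,\qquad P_a\big((\xi_i+\xi_j)/2\big).$$

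Their signs determine the intervals of integration and the integrands. Hence $\tilde g$ is a polynomial of bounded degree on each resulting class. By (D), the total number of tests is at most $C(s\varepsilon^{-\tau})^c$ with $c=c(p)$. Since $\tau$ is arbitrary, the assertion follows. □

## 3. A local study of elliptic eigenvalue complementarity problems

We first reduce the problem to finitely many variables. Section 3.2 applies the results of Section 2 to the Green operator, and Section 3.3 derives the error bound. The last two subsections discuss the assumptions and treat the Fučík spectrum. Except in Example 3.10, the following assumption is in force.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is open, bounded and connected, and its boundary is of class $C^\infty$. Moreover, $q,b\in C^\infty(\overline\Omega)$ and $b>0$ on $\overline\Omega$.

### 3.1. Reformulation in finitely many variables

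The substitution $u=Aw$, $\sigma=1/\lambda$ will lead to the equation $-\Delta u=f(u)$, where

$$f(u):=(q+\beta)u+\sigma u_+/b$$

and $\beta=0$. The additional parameter $\beta$ is needed in Section 3.5.

Let $\sigma$ range over a compact interval $S$. Let $\beta$ range over a compact set that does not contain the lowest Dirichlet eigenvalue of $-\Delta-q$. All constants below are uniform in $\beta$. We shall estimate the size of

$$\Lambda_\delta(\beta):=\big\{\sigma\in S\ \big|\ \exists v\in H^2\cap H^1_0,\ v\neq0:\ \|\Delta v+f(v)\|_2\le\delta\|v\|_2\big\}.$$

We use the standard variational reduction, cf. [1]. Choose $L\ge1$ with $|q+\beta|+|\sigma|/b\le L$ for all parameters. Let $G:=(-\Delta)^{-1}$, and let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_j$. Fix $d\ge1$ with $\mu_{d+1}\ge2L$ and put

$$G_dg:=Gg-\sum_{j\le d}\mu_j^{-1}\langle g,e_j\rangle e_j.$$

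By elliptic regularity, $G_d$ maps $L^\infty$ into $C^1(\overline\Omega)$. It maps $L^p$ into $L^{p'}$ whenever $2\le p\le p'\le\infty$ and $1/p-1/p'\le1/n$. Hence, for every function $V$ with $|V|\le L$, the operator $T:=G_dV$ satisfies

$$\|T\|_{L^2\to L^2}\le\tfrac12,\qquad\|T^n\|_{L^2\to L^\infty}\le C,\qquad\|(I-T)^{-1}\|_{L^\infty\to L^\infty}\le C. \tag{3.1}$$

The third estimate follows from the first two and $(I-T)^{-1}=\sum_{i<n}T^i+T^n(I-T)^{-1}$.

For $a\in\mathbb R^d$, the contraction principle gives a unique solution $u=u(a,\sigma)\in L^2$ of

$$u=h_a+G_df(u),\qquad h_a:=\sum_{j\le d}a_je_j. \tag{3.2}$$

It satisfies $|a|\le\|u\|_2\le2|a|$. Any difference $f(u)-f(v)$ has the form $V(u-v)$ with $|V|\le L$. So (3.1) shows that $(a,\sigma)\mapsto u(a,\sigma)$ is bounded and Lipschitz continuous from $X:=[-2,2]^d\times S$ into $L^\infty$. Moreover,

$$-\Delta u-f(u)=\sum_{j\le d}r_je_j,\qquad r_j(a,\sigma):=\mu_ja_j-\langle f(u),e_j\rangle. \tag{3.3}$$

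The functional $\frac12\int_\Omega(|\nabla v|^2-vf(v))$ is strongly convex on $\{v\in H_0^1\mid\langle v,e_j\rangle=a_j,\ j\le d\}$, and $u(a,\sigma)$ is its minimizer there. The minimum value $J(a,\sigma)$ is therefore continuously differentiable. It is positively homogeneous of degree two in $a$, and

$$\nabla_aJ=r,\qquad 2J=a^\top r,\qquad\partial_\sigma J=-\frac12\int_\Omega u_+^2/b. \tag{3.4}$$

Define

$$Z_\delta:=\{(a,\sigma)\in X\mid|a|=1,\ |r(a,\sigma)|\le\delta\}.$$

**Lemma 3.1.** *There are $C,c_0>0$ such that, for all small $\delta$:*

a) *For each $\sigma\in\Lambda_\delta(\beta)$, there is some $a$ with $(a,\sigma)\in Z_{C\delta}$.*

b) *On $Z_\delta$, it holds that $\partial_\sigma J\le-2c_0$.*

*Proof.* Let $-\Delta v=f(v)+g$ with $\|g\|_2\le\delta\|v\|_2$, and put $a_j:=\langle v,e_j\rangle$. Then $v=h_a+G_d(f(v)+g)$. Comparison with (3.2) gives $\|v-u\|_2\le\delta\|v\|_2/L$, and hence $\|v\|_2\le4|a|$ for small $\delta$. By homogeneity we may assume $|a|=1$. Now $r_j=\langle g+f(v)-f(u),e_j\rangle=O(\delta)$, which proves a).

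Suppose that b) fails. Then there are solutions of (3.2) with $|a|=1$, $r\to0$ and $\|u_+\|_2\to0$. They are bounded in $H^2$. A subsequence converges in $L^2$ to a nonzero function $u\le0$ with $-\Delta u=(q+\beta)u$ for an admissible $\beta$. Only the lowest eigenvalue has an eigenfunction of one sign, so this is a contradiction. □

The next lemma takes the place of strict complementarity. It relies on the following form of quantitative unique continuation [14, 16].

> **(U)** Let $\operatorname{div}(\mathcal A\nabla v)=0$ in a ball, where $\mathcal A$ is symmetric, uniformly elliptic and Lipschitz continuous. Suppose that $|v|\le C_1$ in the ball and that $\sup|v|\ge c_1>0$ on the concentric ball of half the radius. Then the subset of the smaller ball on which $|v|\le t$ has measure at most $Ct^\gamma$. The constants $C,\gamma>0$ depend only on the ball and the stated bounds.

**Lemma 3.2.** *There are $C>0$ and $\gamma\in(0,1]$ such that, for small $\delta$, for $(a,\sigma)\in Z_\delta$ and for $t>0$, the function $u=u(a,\sigma)$ satisfies*

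$$\operatorname{meas}\{x\in\Omega\mid|u(x)|\le t\}\le C(t^\gamma+\delta t^{-2}).$$

*Proof.* Write $f(u)=Wu$ with $|W|\le L$, and let $H:=-\Delta-W$ with Dirichlet conditions. By (3.3), $\|Hu\|_2\le\delta$. The spectral component $u'$ of $u$ for the interval $[-\sqrt\delta,\sqrt\delta]$ therefore satisfies $\|u-u'\|_2\le\sqrt\delta$. Put

$$U(\cdot,y):=\cosh(y\sqrt H)u'\quad\text{for }|y|<2,$$

where $\cosh(y\sqrt H)$ is defined by its power series. Then $-\Delta_{x,y}U=WU$, the function $U$ vanishes on the lateral boundary, and $\|U(\cdot,y)-u\|_2\le C\sqrt\delta$. By Chebyshev's inequality, it suffices to show that $\{|U|\le2t\}$ has measure $O(t^\gamma)$ in $\Omega\times(-1,1)$.

Near the lateral boundary, use boundary normal coordinates and reflect $U$ oddly. The reflected equation has Lipschitz leading coefficients and a bounded potential. On balls of a fixed small radius, it has a uniformly Lipschitz solution with values in $[1/2,2]$. The same holds in the interior. Dividing $U$ by this solution gives an equation of the form in (U).

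Finitely many of the balls of half the radius cover $\overline\Omega\times[-1,1]$. The upper bound in (U) follows from local elliptic estimates. If the lower bound were not uniform, a sequence of functions $U$ would converge to a nonzero solution of an equation with bounded potential that vanishes on an open set. Since $\Omega$ is connected, this contradicts unique continuation. Thus (U) applies with uniform constants. □

### 3.2. The Green operator

Let $Q$ be a box containing $\overline\Omega$ in its interior. Choose $\rho\in C^\infty(Q)$ with $\Omega=\{\rho>0\}$ and $\nabla\rho\ne0$ on $\partial\Omega$. Put $\theta(t):=\min\{1,t_+\}$. A family on $X\times\Omega$ is called tame if it is the restriction of a tame family on $X\times Q$. Operators act on the variable $x\in\Omega$.

Moderate families that vanish on $\partial\Omega$ are extended by zero. To bound $\kappa_N$ for such a family, it suffices to approximate it on $\{\rho\ge\eta\}$, where $\eta$ is a sufficiently high power of $\varepsilon$. Indeed, take a spline $\tilde\rho$ within $\eta$ of $\rho$ according to Lemma 2.3 a), and replace the approximation by zero where $\tilde\rho<2\eta$. The error on that set is $O(\varepsilon^{-M}\eta)$.

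**Lemma 3.3.** *If $g$ is tame on $X\times\Omega$, then $Gg$ and $G_dg$ are tame.*

*Proof.* Both families are moderate, because $G$ maps $L^\infty$ into $C^1(\overline\Omega)$. Their difference is tame by Theorem 2.5, so we consider $Gg$. In this proof, $\eta$ is an arbitrarily high fixed power of $\varepsilon$.

Let $\Gamma$ be the fundamental solution of $-\Delta$. It is a constant multiple of a power or of the logarithm of $|x|^2$. The Newton potential

$$w(x):=\int_\Omega\Gamma(x-y)g(y)\,dy$$

is moderate on $X\times Q$. Replace $|x-y|^2$ by $\max\{|x-y|^2,\eta^2\}$, and replace the indicator of $\Omega$ by $\theta(\rho/\eta)$. By Hölder's inequality, this changes $w$ by $O(\eta^{1/n}\sup|g|)$. The new integrand is tame by Lemma 2.3. Theorem 2.5 now shows that $w$ is tame.

Fix a finite smooth atlas and a partition of unity on $\partial\Omega$. Call a family on $X\times\partial\Omega$ tame if it is tame in each chart. The trace $\phi$ of $w$ is tame, and $Gg=w-\mathcal P\phi$, where $\mathcal P$ denotes harmonic extension.

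We use the classical properties of the double layer potential $\mathcal D$ [21, Chapter 7, Section 11]. Its kernel is a constant multiple of

$$\frac{(y-x)^\top\nu(y)}{|x-y|^n},$$

where $\nu$ is the outer normal. With a suitable normalization, $\mathcal D\psi$ has interior trace $\psi-K\psi$. The kernel of $K$ has the same form and is $O(|x-y|^{2-n})$ on $\partial\Omega\times\partial\Omega$. Moreover, $K$ is a pseudodifferential operator of order $-1$. Comparing boundary values gives, for every $m$,

$$\mathcal P\phi=\mathcal D\Big(\sum_{i<m}K^i\phi\Big)+\mathcal PK^m\phi. \tag{3.5}$$

The operator $K$ is bounded on Lipschitz functions and on bounded functions. Truncating its denominator as above changes $K\psi$ by $O(\eta\sup|\psi|)$. Hence $K$ preserves tameness. On $\{\rho\ge\eta\}$, the denominator of $\mathcal D$ can be truncated at the distance $\eta^2$ without any change. So the first term in (3.5) agrees there with a tame family.

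Finally, let $k$ be given. For large $m$, the kernel of $K^m$ is of class $C^{2k+1}$. By Schauder estimates, the kernel of $\mathcal PK^m$ is then of class $C^k$ on $\overline\Omega\times\partial\Omega$. Lemma 2.3 a), c) and Theorem 2.5 yield

$$\kappa_N(Gg)\le C_N/k,$$

where $C_N$ does not depend on $k$ or $m$. Let $k\to\infty$. □

The next lemma is a pointwise Schauder estimate in the spirit of [4]. Its constants do not depend on the point $x_0$.

**Lemma 3.4.** *Let $j\ge0$ be an integer, $x_0\in\overline\Omega$, and $|g(x)|\le|x-x_0|^j$ in $\Omega$. There is a polynomial $P$ of degree at most $j$, with $\|P\|\le C_j$, such that*

$$|G_dg(x)-P(x)|\le C_j|x-x_0|^{j+1}\quad\text{in }\Omega.$$

*Proof.* The finite-rank part of $G_dg$ is bounded in every $C^k$, so it suffices to treat $Gg$. For dyadic $R\le\operatorname{diam}\Omega$, let $g_R$ be the part of $g$ on $R<|x-x_0|\le2R$. Since $2n/3>n/2$,

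$$\|Gg_R\|_\infty\le C\|g_R\|_{2n/3}\le CR^{j+3/2}.$$

The function $Gg_R$ is harmonic where $|x-x_0|<R$, and it vanishes on $\partial\Omega$. Rescaled interior and boundary estimates give

$$|\partial^\alpha Gg_R|\le C_\alpha R^{j+3/2-|\alpha|}\quad\text{where }|x-x_0|\le R/2.$$

Let $P_R$ be its Taylor polynomial of degree $j$ at $x_0$, and put $t:=|x-x_0|$. Fix a small constant $c>0$ depending on $\Omega$. For $t\le cR$, Taylor's formula gives $|Gg_R-P_R|\le CR^{1/2}t^{j+1}$. For $t>cR$, estimating the two terms separately gives

$$|Gg_R-P_R|\le CR^{3/2}t^j\le CR^{1/2}t^{j+1}.$$

Summation over $R$ proves the lemma with $P:=\sum_RP_R$. □

Iterating $G_d$ with a nonsmooth coefficient does not keep increasing smoothness. It does keep improving the approximation by splines.

**Lemma 3.5.** *Let $\Theta(x,t)$ be $L$-Lipschitz in $t$ with $\Theta(x,0)=0$, and suppose that $w\mapsto\Theta(\cdot,w)$ preserves tameness. Let $|a|\le1$ and $\|w_0\|_\infty\le C$, and put*

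$$w_{i+1}:=h_a+G_d\Theta(\cdot,w_i).$$

*Then, as a function of $x$ alone, $w_j$ satisfies $\kappa_N(w_j)\le n(N+1)/j$ for $j\ge1$. No regularity of $w_0$ is required.*

*Proof.* For each $x_0\in\overline\Omega$, we construct functions $U_i$ with

$$|w_i(x)-U_i(x)|\le C_i|x-x_0|^i\quad\text{in }\Omega. \tag{3.6}$$

Start with $U_0:=0$. Given $U_i$, apply Lemma 3.4 to $\Theta(\cdot,w_i)-\Theta(\cdot,U_i)$, and let $P_i$ be the resulting polynomial. Then

$$U_{i+1}:=h_a+G_d\Theta(\cdot,U_i)+P_i$$

satisfies (3.6) with $i+1$ in place of $i$. The $P_i$ have bounded coefficients. By Lemma 3.3, each $U_i$ is therefore tame, uniformly in $x_0$, $a$ and $w_0$.

Take a grid whose mesh is a small multiple of $\varepsilon^{(N+1)/j}$. In each cube that meets $\Omega$, choose $x_0\in\Omega$ and approximate the corresponding $U_j$ to within $\varepsilon^{N+1}$ by a spline with at most $\varepsilon^{-\tau}$ tests. Together, these splines approximate $w_j$ on $\Omega$ to within $2\varepsilon^{N+1}$. They use $O(\varepsilon^{-n(N+1)/j-\tau})$ tests, and $\tau>0$ is arbitrary. □

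**Lemma 3.6.** *Let $V$ be tame on $\Omega$ with $|V|\le L$, and put $T:=G_dV$. If $g$ is tame on $X\times\Omega$, then so is $(I-T)^{-1}g$.*

*Proof.* By (3.1), the family $z:=(I-T)^{-1}g-g=T(I-T)^{-1}g$ is moderate. It vanishes on $\partial\Omega$. For $m>n+1$, write

$$z=\sum_{i=1}^{3m-1}T^ig+T^mR_mT^mg,\qquad R_m:=T^m(I-T)^{-1}.$$

The finite sum is tame by Lemma 3.3.

By Weyl's law and Ky Fan's inequality for products, the singular values of $R_m$ satisfy $\vartheta_i\le C_mi^{-2m/n}$. Let $\phi_i,\phi_i'$ be the corresponding left and right unit singular vectors. Fix $N$, and suppose that $|g|\le\varepsilon^{-M}$. Truncate the singular value expansion after

$$k:=\big\lceil\varepsilon^{-n(N+M+1)/(2m)}\big\rceil$$

terms. By (3.1), we have in $L^\infty$

$$T^mR_mT^mg=\sum_{i\le k}\vartheta_i\psi_i\int_\Omega Vg\chi_i+O(\varepsilon^{N+1}), \tag{3.7}$$

where $\psi_i:=T^m\phi_i$ and $\chi_i:=T^{m-1}G_d\phi_i'$.

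These functions are bounded in $C^1(\overline\Omega)$. Apply Lemma 3.5 with $a=0$ and $\Theta(x,t)=V(x)t$, starting from the bounded functions $T^n\phi_i$ and $T^nG_d\phi_i'$. Uniformly in $i$, it gives

$$\kappa_{N'}(\psi_i),\ \kappa_{N'}(\chi_i)\le\frac{n(N'+1)}{m-n-1}\quad\text{for every }N'.$$

Now apply Lemma 2.3 c) and Theorem 2.5 to (3.7). Each term involves a fixed number of products and $n$ integrations, whatever the value of $m$. We obtain

$$\kappa_N(z)\le\frac{C}{m-n-1},$$

with $C$ depending only on $n$, $d$, $N$ and $M$. Let $m\to\infty$. □

### 3.3. Error bounds

We can now approximate the reduced equation near every point of $Z_\delta$. The essential feature is that the accuracy is an arbitrarily high power of the radius of the neighborhood.

**Lemma 3.7.** *Let $N\ge3$ and $(a_0,\sigma_0)\in Z_{\varepsilon^N}$. Let $X_\varepsilon$ be the set of points of $X$ within $\varepsilon$ of $(a_0,\sigma_0)$ in the maximum norm. There is a family $\tilde r:X\to\mathbb R^d$, tame uniformly in $(a_0,\sigma_0,\beta)$, such that*

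$$|r-\tilde r|\le\varepsilon^N\quad\text{on }X_\varepsilon.$$

*Proof.* Put $u_0:=u(a_0,\sigma_0)$. By (3.2), Lemma 3.5 applies to the constant sequence $w_i=u_0$. Letting $j\to\infty$ shows that $u_0$ is tame. Hence

$$V:=q+\beta+\sigma_0\,\theta(u_0/\varepsilon)/b$$

is tame, and $|V|\le L$. With $T:=G_dV$, define functions of $(a,\sigma,x)$ by the simplified Newton iteration

$$v_0:=u_0,\qquad v_{k+1}:=(I-T)^{-1}\big(h_a+G_d(f(v_k)-Vv_k)\big).$$

By Lemmas 3.3 and 3.6, every $v_k$ is tame on $X\times\Omega$. For $u=u(a,\sigma)$, equation (3.2) gives

$$u-v_{k+1}=(I-T)^{-1}G_d\big(f(u)-f(v_k)-V(u-v_k)\big). \tag{3.8}$$

On $X_\varepsilon$, we have $\|u-u_0\|_\infty\le C_1\varepsilon$. Suppose that also $\|u-v_k\|_\infty\le C_1\varepsilon$, and put

$$E:=\{x\in\Omega\mid|u_0(x)|\le(2C_1+1)\varepsilon\}.$$

Outside $E$, the functions $u$, $v_k$ and $u_0$ have the same sign, and $\theta(u_0/\varepsilon)$ is the indicator of $\{u_0>0\}$. Thus

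$$|f(u)-f(v_k)-V(u-v_k)|\le C(\varepsilon+\mathbf 1_E)|u-v_k|.$$

Since $N\ge3$, Lemma 3.2 gives $\operatorname{meas}E\le C\varepsilon^\gamma$. The operator $G_d$ maps $L^n$ into $L^\infty$. Therefore, (3.1) and (3.8) imply

$$\|u-v_{k+1}\|_\infty\le C\varepsilon^{\gamma/n}\|u-v_k\|_\infty.$$

For small $\varepsilon$, this estimate holds for all $k$ by induction. Fix $k\ge n(N+1)/\gamma$. Then $\tilde r_j:=\mu_ja_j-\langle f(v_k),e_j\rangle$ has the required accuracy, and it is tame by Theorem 2.5. □

The last step is an argument of the kind used in Yomdin's quantitative Sard theorem [23].

**Theorem 3.8.** *Suppose that Assumption 1 holds, and let $\sigma$ and $\beta$ range as in Section 3.1. For every $\tau>0$, there is a constant $C$ such that, for all $\delta\in(0,1)$ and all admissible $\beta$, the set $\Lambda_\delta(\beta)$ can be covered by $C\delta^{-\tau}$ intervals of length $\delta$.*

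*Proof.* By Lemma 3.1 a), it suffices to cover the projection of $Z_\delta$ onto the $\sigma$-axis for small $\delta$. Fix $N\ge3$ and put $\varepsilon:=\delta^{1/N}$. Cover $Z_\delta$ by $O(\varepsilon^{-d-1})$ boxes $X_\varepsilon$ whose reference points lie in $Z_\delta$.

Consider one of these boxes. Since $\partial_\sigma J$ is Lipschitz continuous, Lemma 3.1 b) gives $\partial_\sigma J\le-c_0$ on it. By Lemma 3.7, for any $\kappa>0$ there is a vector-valued spline $\hat r$ of bounded degree, with at most $\varepsilon^{-\kappa}$ tests, such that $|r-\hat r|\le2\delta$ on $X_\varepsilon$. The set

$$Y:=\{(a,\sigma)\in X_\varepsilon\mid|\hat r(a,\sigma)|\le3\delta\}$$

contains $Z_\delta\cap X_\varepsilon$. By (3.4),

$$|\nabla_aJ|\le5\delta,\qquad|J|\le C\delta,\qquad\partial_\sigma J\le-c_0\qquad\text{on }Y. \tag{3.9}$$

If $\kappa$ is small enough, (D) shows that $Y$ is a union of at most $\varepsilon^{-1}$ semialgebraic sets whose descriptions have bounded size and degree.

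Take one such set $Y'$. We apply semialgebraic choice and the monotonicity theorem, both of which are uniform in families [9]. They partition the projection of $Y'$ onto the $\sigma$-axis into boundedly many points and open intervals. Over each interval, there is a $C^1$ curve $\sigma\mapsto(a(\sigma),\sigma)\in Y'$ with monotone coordinates. In particular, $\int|a'|\,d\sigma\le4d$.

For $\sigma_1<\sigma_2$ in such an interval, the chain rule and (3.9) give

$$c_0(\sigma_2-\sigma_1)\le\big|J(a(\sigma_2),\sigma_2)-J(a(\sigma_1),\sigma_1)\big|+5\delta\int_{\sigma_1}^{\sigma_2}|a'|\,d\sigma\le C\delta.$$

So the projection of $Y'$ is covered by boundedly many intervals of length $\delta$. Summing over all sets $Y'$ and all boxes, we need

$$O(\varepsilon^{-d-2})=O(\delta^{-(d+2)/N})$$

intervals. Since $d$ does not depend on $N$, the theorem follows. □

**Corollary 3.9.** *Suppose that Assumption 1 holds and that $-\Delta-q$ with Dirichlet conditions is invertible. Let $A$ and $B$ be given by (1.1), let $\mathcal I\subset(0,\infty)$ be a compact interval, and let $\tau>0$. Then, there is a constant $C$ such that the following statements are valid:*

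a) *For every $\delta\in(0,1)$, the error bound (1.2) holds for all $\lambda\in\mathcal I$ outside at most $C\delta^{-\tau}$ intervals of length $\delta$.*

b) *The complementary eigenvalues in $\mathcal I$ form a set of upper box dimension zero. Hence, the set of all positive complementary eigenvalues has Hausdorff dimension zero.*

*Proof.* Suppose that $\|F_\lambda(w)\|_2<\delta\|w\|_2$. Put $u:=Aw$ and $\sigma:=1/\lambda$. For real $s,t$ and $c>0$, we have $|\min\{cs,t\}|\le\max\{1,c\}\,|\min\{s,t\}|$. Moreover,

$$\min\{\lambda bw,\lambda bw-u\}=\lambda bw-u_+.$$

It follows that $\|w-\sigma u_+/b\|_2\le C\delta\|w\|_2$. For small $\delta$, this implies $0<\|w\|_2\le C\|u\|_2$. Since $w=-\Delta u-qu$, we conclude that $\sigma\in\Lambda_{C\delta}(0)$, where $S:=\{1/\lambda\mid\lambda\in\mathcal I\}$.

The value $\beta=0$ is admissible because $-\Delta-q$ is invertible, and $\lambda\mapsto1/\lambda$ is bi-Lipschitz on $\mathcal I$. Theorem 3.8 therefore gives a). At an eigenvalue, (1.2) fails for every $\delta$, so b) follows from a). □

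### 3.4. Discussion of assumptions

For matrices, symmetry and positive definiteness of $B$ suffice to make the spectrum finite. In $L^2(\Omega)$, they do not even give measure zero. The following example combines Whitney's function [22] with a Fourier representation of the type used by Barron [2].

**Example 3.10.** By [22], there is a compactly supported function $W\in C^9(\mathbb R^{10})$ whose critical points in the open unit ball produce an interval of critical values. Put $g(x):=(1+|x|^2)W(x)$. Since $g\in H^9$ and $9>3+10/2$, the function $(1+|\omega|)^3\hat g(\omega)$ is integrable.

In the Fourier inversion formula, expand $t\mapsto e^{i|\omega|t}$ to second order at $t=-1$, with integral remainder, and evaluate at $t=\omega^\top x/|\omega|$. For $|x|<1$ and $z:=(x,1)\in\mathbb R^{11}$, this gives

$$W(x)|z|^2=z^\top Hz+\int(\xi^\top z)_+^2\,d\nu(\xi).$$

Here $H$ is a symmetric matrix, and $\nu$ is a finite signed measure with bounded support.

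The identity $t^2=t_+^2+(-t)_+^2$ allows us to make $\nu$ nonnegative by changing $H$. After adding $c|z|^2$ with a large constant $c$, the same identity absorbs the resulting positive definite quadratic form into $\nu$. Thus

$$(W(x)+c)|z|^2=\int(\xi^\top z)_+^2\,d\nu(\xi)=:\Phi(z),\qquad\nu\ge0,\quad W+c>0.$$

After rescaling $\xi$, we may assume that $\nu$ is the image of Lebesgue measure on $\Omega$ under a bounded measurable map $y\mapsto\xi(y)$. Define $B:=I$ and

$$(Aw)(y):=\int_\Omega\xi(y)^\top\xi(y')\,w(y')\,dy'.$$

This operator is symmetric, positive semidefinite and of rank at most $11$.

Let $x$ be a critical point of $W$ with $|x|<1$, and put $\lambda:=W(x)+c$. By homogeneity, $z$ is a critical point of $\Phi(z)/|z|^2$. Hence $\int(\xi^\top z)_+\,\xi\,d\nu=\lambda z$. The function $w:=(\xi^\top z)_+$ is therefore nonzero and satisfies

$$\lambda w-Aw=\lambda(\xi^\top z)_-.$$

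So $(w,\lambda)$ solves the EiCP, and the complementary eigenvalues contain an interval. □

Corollary 3.9 does not assert that the spectrum is discrete, nor does it give an error bound at the eigenvectors themselves. Our proof uses the smoothness of $\partial\Omega$. It also uses the gain of one order in Lemma 3.4, and so it does not cover Signorini boundary conditions.

### 3.5. Application to the Fučík spectrum

For $b=1$ and a constant $q=\beta$ that is not an eigenvalue of $-\Delta$, the substitution $u=Aw$ turns the EiCP into (1.3) with $\alpha=\beta+1/\lambda$. The uniformity in Theorem 3.8 allows us to treat the whole plane.

**Theorem 3.11.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary, and let $\mu_1$ be the lowest Dirichlet eigenvalue of $-\Delta$. Then, the following statements are valid:*

a) *For every $\beta\ne\mu_1$, each bounded part of $\{\alpha\mid(\alpha,\beta)\in\Sigma\}$ has upper box dimension zero.*

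b) *The Fučík spectrum $\Sigma$ has Hausdorff dimension one. In particular, it has planar Lebesgue measure zero and is nowhere dense.*

*Proof.* Take $q=0$ and $b=1$. Since

$$\alpha u_+-\beta u_-=\beta u+(\alpha-\beta)u_+,$$

equation (1.3) reads $-\Delta u=f(u)$ with $\sigma=\alpha-\beta$. Statement a) follows from Theorem 3.8.

For b), consider a compact rectangle in the $(\sigma,\beta)$-plane that avoids the line $\beta=\mu_1$. Choose a grid of $O(\delta^{-1})$ values $\beta'$ with mesh at most $\delta$ in its $\beta$-range. If $(\sigma,\beta)$ lies in the rectangle, $(\sigma+\beta,\beta)\in\Sigma$ and $|\beta-\beta'|\le\delta$, then $\sigma\in\Lambda_\delta(\beta')$. By Theorem 3.8, all these points are covered by $O(\delta^{-1-\tau})$ squares of side $2\delta$, for every $\tau>0$.

Countably many such rectangles cover the complement of the line $\beta=\mu_1$. Hence, the Hausdorff dimension of $\Sigma$ is at most one. The line itself belongs to $\Sigma$, as a negative first eigenfunction shows. So the dimension equals one.

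Finally, solutions of (1.3) with $\|u\|_2=1$ are bounded in $H^2$ as long as $(\alpha,\beta)$ is bounded. By compactness, $\Sigma$ is closed. A closed set of measure zero is nowhere dense. □
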